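# Finding a Single Expert with One-Hop Visibility Is as Hard as Approximating Connected Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a network must be explored to find one person in it? Singla, Horvitz, Kohli, White and Krause (2015) gather information by growing a connected set of nodes under local visibility. Their exploration cost is $O(\gamma_c\ln\Delta)$, where $\gamma_c$ is the connected domination number and $\Delta$ the maximum degree. Their lower bound is $\gamma_c$. We show that the need for the logarithm turns on one hop of visibility.

With one hop, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a polynomial-time policy needs $(\max\{p,\tfrac12\}-o(1))\,\gamma_c\ln\Delta$ selections in the worst case to find a single expert with any fixed probability $p$. This holds even if it is told who the expert is and all but $\tilde O(\Delta^2)$ edges of the network. The leading constant is optimal as $p\to1$. With the fractional domination number in place of $\gamma_c$, the bound needs no assumption and no limit on running time.

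With two hops, $5\gamma_c$ expected selections suffice for one expert. For submodular utilities with tolerance $\beta$, the factor $\ln\Delta$ can then be replaced by $\ln(1/\beta)+O(1)$.

## 1 Introduction

A person who needs an expert usually has no directory. She asks acquaintances, who introduce theirs, and she learns the network as she goes. Singla et al. (2015) model this as follows. A policy grows a connected set $S$ from an initial node. It sees the neighbor lists of nodes within $l_{deg}$ hops of $S$, and it must collect a $1-\beta$ fraction of a quota of submodular utility. They identify $l_{deg}=1$, where friends of friends are visible, as the usual case in social networks.

**Backbones and the logarithm.** Their algorithm NetExp mixes greedy selection with the construction of a connected dominating set, or backbone. With exploration rate $\epsilon$ and $l_{deg}=2$, it satisfies

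$$\mathbb E|S|\le \frac{2+2\ln\Delta}{\epsilon}\,\gamma_c+\frac{1}{1-\epsilon}\,|\mathrm{OPT}|\ln\frac1\beta ,$$

where OPT is a smallest set that meets the quota. Their bound for $l_{deg}=1$ is almost the same. Their lower bound is $\max\{\gamma_c,|\mathrm{OPT}|\}$. *Is the factor $\ln\Delta$ part of the problem, or only of the method?*

**Why hardness of domination does not answer this.** Minimum backbones are hard to approximate within roughly $\ln\Delta$. However, the logarithm is the price of dominating *every* node. A search policy only has to reach the few nodes that matter, and may stop once it has. We will see that, given a map, a hidden expert can be found in polynomial time at expected cost $O(\gamma_c)$. A lower bound must therefore force the policy to build backbones that its task never asks for.

### 1.1 Overview of our approach

We join copies of a graph $H$ along a critical random tree and place the expert in one copy. The number of undominated nodes in the discovered copies then follows a random walk whose law does not depend on the policy. This walk stays small. Every policy that makes progress therefore dominates almost all that it has discovered, and a good backbone of $H$ can be read off its run. Our contributions are:

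- A reduction from connected domination to one-hop search for a single expert. It loses almost nothing in the approximation ratio when the search succeeds with high probability (Theorem 1).
- One-hop lower bounds of order $\ln\Delta$ for every fixed tolerance or success probability. Against $\gamma_c$ they apply to polynomial-time policies and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2). Against the fractional domination number, the single-expert bound is unconditional (Theorem 3).
- A two-hop algorithm whose guarantee does not involve $\Delta$ (Theorem 5), and a matching lower bound under the same complexity assumption (Theorem 6).

The table gives the best coefficient of $\gamma_c$ in the expected cost of a polynomial-time policy that sees utilities one hop away. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and each $o(1)$ vanishes as the logarithm beside it grows.

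| Visibility | Lower bound | Upper bound |
|---|---|---|
| $l_{deg}=1$ | $(\max\{\frac12,1-\beta\}-o(1))\ln\Delta$ | $(1+o(1))\ln\Delta$ (Khuller and Yang 2016) |
| $l_{deg}\ge2$ | $(1-o(1))\ln\min\{\Delta,1/\beta\}$ | $(1+o(1))\ln\min\{\Delta,1/\beta\}$ |

For fixed $\beta$, the two rows differ by a factor of order $\ln\Delta$.

## 2 Related Work

**Local construction of backbones.** Guha and Khuller (1998) gave a two-hop algorithm with ratio $2\ln\Delta+O(1)$. Borgs et al. (2012) obtained this ratio with one hop by adding random neighbors. Khuller and Yang (2016) improved the ratios to $\ln\Delta+O(1)$ for two hops and $\ln\Delta+O(\sqrt{\ln\Delta})$ for one. Followed by greedy selection, their algorithms give the best earlier guarantees that we know for information gathering.

**Lower bounds.** Chlebík and Chlebíková (2008), building on Feige (1998) and Trevisan (2001), proved the hardness of connected domination that we use. That result concerns complete domination of a known graph. By contrast, dominating as many nodes as possible with a connected set of given size has a constant-factor approximation (Khuller, Purohit and Sarpatwar 2014). Borgs et al. (2012) show that local search for a target can cost far more than a shortest path, but their examples have large $\gamma_c$ as well. For one expert and the visibility studied here, we know of no earlier lower bound of larger order than $\gamma_c$.

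**Search games and random trees.** Search in an unknown network has been studied as a game by Gal and Anderson (1990) and by Bloch, Dutta and Dziubiński (2025). There the searcher pays for each edge or node visited, and no covering problem arises. The encoding of trees by walks, the freedom to choose the order of exploration, and the cycle lemma are classical (Dvoretzky and Motzkin 1947; Pitman 2006). Our contribution is to use them to force domination.

## 3 Problem Statement

**The network.** Let $G=(V,E)$ be connected, with maximum degree at most $\Delta$ and initial node $v^o$. Write $N[S]$ for $S$ together with its neighbors, and call the nodes of $N[S]$ *exposed*. Let $\gamma_c$ be the minimum size of a connected set $S$ with $N[S]=V$. The *fractional domination number* $\gamma^*$ is the minimum of $\sum_v y_v$ over all $y\ge0$ with $\sum_{v\in N[u]}y_v\ge1$ for every $u$. We have

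$$\frac{|V|}{\Delta+1}\le\gamma^*\le\gamma_c .$$

**The task.** We are given a nonnegative monotone submodular function $f$, a quota $0<Q\le f(V)$ and a tolerance $\beta\in(0,1)$. The goal is $f(S)\ge(1-\beta)Q$. The set OPT is a smallest set, not necessarily connected, of value at least $Q$.

In the *$m$-expert task*, $f(S)=|S\cap X|/m$ for a set $X$ of $m$ nodes, and $Q=1$. Put $m_\beta=\lceil1/\beta\rceil-1$. Since $\beta<1/m_\beta$, the $m_\beta$-expert task requires selecting every expert.

**Policies.** A policy starts from $S=\{v^o\}$ and adds one exposed node at a time. It may be randomized. It sees the neighbor lists, with names, of all nodes within distance $l_{deg}$ of $S$. It can evaluate $f$ on subsets of $N[S]$, which is the setting $l_{val}=1$ of Singla et al. We call it *one-hop* if $l_{deg}=1$, and *efficient* if it runs in time polynomial in $|V|$.

For fixed $\Delta$ and $\beta$, a policy has *coefficient* $\rho$ if it always reaches the goal and, for some function $\phi$, every instance satisfies

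$$\mathbb E|S|\le\rho\,\gamma_c+\phi(|\mathrm{OPT}|).$$

**Known results.** We use the following two facts.

**Fact A** (Chlebík and Chlebíková 2008). *There are absolute constants $C_0>0$ and $d_0$ such that, for every $d\ge d_0$, it is NP-hard to approximate the minimum connected dominating set within $\ln d-C_0\ln\ln d$ on graphs of maximum degree at most $d$.*

**Fact B** (Alon and Wormald 2010, Section 2). *For every $c<1$ and all large $d$, a random $d$-regular graph on $h$ nodes has no dominating set of size $c\,h\ln d/d$, with probability tending to one as $h\to\infty$.*

Such a graph is also connected with probability tending to one (Wormald 1981).

Throughout, we set

$$\Lambda(x)=\ln x-(C_0+6)\ln\ln x .$$

We fix an absolute constant $\Delta_0\ge\max\{d_0+2,e^4\}$ such that $\Lambda(x)>0$ for all $x\ge\Delta_0$.

## 4 Our Construction and Algorithm

### 4.1 Overview of the basic approach

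Two unsuccessful attempts motivate the construction.

**One hard graph.** Suppose the expert is hidden in a known graph $H$ that is hard to dominate. A node sampled from an optimal fractional dominating set dominates the expert with probability at least $1/\gamma^*(H)$. About $\gamma^*(H)$ samples therefore suffice.

**A path of hard graphs.** Now chain many copies of $H$, each with one hidden exit. The policy samples until it sees the exit and then leaves. Again it never has to finish a copy.

Both attempts let the policy know when a copy has nothing more to offer. We will hide the number of exits of each copy, while keeping the average close to one. A policy that overlooks a fixed fraction of the exits then soon runs out of new copies.

### 4.2 The hard networks

Let $H$ be a connected graph with $h\ge2$ nodes and maximum degree at most $\Delta-2$. Fix a node $r$ of $H$.

**Blocks.** Take $L\ge2$ disjoint copies of $H$, with nodes $(i,v)$ for $1\le i\le L$. Call $(i,r)$ the *entry* of copy $i$, and call its other nodes *slots*.

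An *arrangement* assigns distinct slots $\pi(2),\dots,\pi(L)$ to the copies $2,\dots,L$, so that the edges $\{\pi(j),(j,r)\}$ make the union connected. We call these $L-1$ edges *bridges*. They join the copies in a tree rooted at copy 1, in which $\pi(j)$ lies in the parent of copy $j$. A *block* is the graph given by a uniformly random arrangement.

**The network $G(H,L,J)$.** Take $J$ independent blocks. Link the node $(L,r)$ of each block to the node $(1,r)$ of the next. The initial node is $(1,r)$ in the first block. The $m<L$ experts are the entries of copies $L-m+1,\dots,L$ in the last block. We need $J>1$ only for success probabilities below $1/2$.

The maximum degree is at most $\Delta$. Optimal backbones of all the copies, together with both ends of every bridge and link, form a backbone of the network. Hence

$$\gamma_c(G(H,L,J))\le JL\,(\gamma_c(H)+2).\tag{1}$$

In our one-hop lower bounds the policy may be told $H$, $L$, $J$ and the names of the experts. Only the $J(L-1)$ bridges are unknown.

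### 4.3 Algorithm MapExp

With two hops, a policy can afford to learn the whole network first. The following algorithm takes a parameter $\epsilon\in(0,1)$.

1. While some node is at distance exactly 3 from $S$, add the three nodes of a shortest path from $S$ to it.
2. Every node is now within distance 2 of $S$, so all of $G$ is visible. Compute an optimal fractional dominating set $y$.
3. *Sample* $\lceil\gamma^*\ln(2/\beta)\rceil$ times. To sample is to draw a node $v$ with probability $y_v/\gamma^*$ and add it to $S$, after one intermediate node if $v$ is not yet exposed.
4. While $f(S)<(1-\beta)Q$, sample with probability $\epsilon$, and otherwise add an exposed node of largest marginal utility.

For a single expert, replace Steps 3 and 4 by sampling until the expert is exposed, and then select it.

## 5 Performance Analysis

All proofs are in the appendices.

### 5.1 Analysis for one-hop visibility

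Our main tool turns a search policy into an algorithm for connected domination. Probabilities are over both the network and the policy.

**Theorem 1.** *Let $H$ be as in Section 4.2, and let $0<\eta\le1/4$. Choose parameters in one of two ways:*

- *(a) $p\in(0,1]$, $m=1$ and $\alpha=\max\{p,\frac12\}$. Here $J=1$ if $p\ge\frac12$, and $J=\lceil\ln(2/p)/(2\eta^2)\rceil$ otherwise.*
- *(b) $p=1$, $m\ge1$, $\alpha=m/(m+1)$ and $J=1$.*

*Let $L=m+\lceil(18\Delta/(\eta^2p))^2\rceil$, and run a one-hop policy on $G(H,L,J)$. In case (a), suppose that it selects the expert with $|S|\le s$ with probability at least $p$. In case (b), suppose that it always selects all experts and that $\mathbb E|S|\le s$.*

*Then from one run we can compute, in polynomial time, a connected dominating set of $H$ that with probability at least $\eta p/2$ has size at most*

$$(1+4\eta)\frac{s}{\alpha JL}+2\eta\,\gamma_c(H)+1 .$$

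Together with Fact A, this gives the main lower bound.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\Delta\ge\Delta_0$.*

- *(a) For every fixed $p\in(0,1]$, no efficient one-hop policy finds a single expert with probability at least $p$ and with $|S|\le\max\{p,\frac12\}\,\Lambda(\Delta)\,\gamma_c$ on all networks of maximum degree at most $\Delta$.*
- *(b) For every fixed $\beta\in(0,1)$, no efficient one-hop policy has coefficient $\max\{\frac12,1-\beta\}\,\Lambda(\Delta)$.*

*Both statements hold even if the policy is given the node set, the function $f$, and all but $O(\Delta^2\ln^6\Delta)$ edges. The implied constant depends only on $p$ or $\beta$.*

The number of unknown edges does not grow with the size of the network. Against $\gamma^*$, no complexity assumption is needed.

**Theorem 3.** *Fix $p\in(0,1]$ and $\delta\in(0,1)$, and let $\Delta$ be large enough. For every one-hop policy, whatever its running time, there is a single-expert instance of maximum degree at most $\Delta$ on which the policy has probability less than $p$ of finding the expert with*

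$$|S|\le(1-\delta)\max\{p,\tfrac12\}\,\gamma^*\ln\Delta .$$

For comparison, we restate the guarantee of Khuller and Yang (2016) in a form that also gives a tail bound. The algorithm and the idea of its analysis are theirs.

**Proposition 4.** *An efficient one-hop policy reaches the goal with*

$$|S|\le1+(1+\ln\Delta)\gamma^*+R+\lceil|\mathrm{OPT}|\ln(1/\beta)\rceil ,$$

*where $R\ge0$ and $\mathbb ER\le(1+2\sqrt{1+\ln\Delta})\,\gamma^*$.*

By Markov's inequality, this policy finds one expert at cost $(1+o(1))\gamma^*\ln\Delta$ with probability $1-o(1)$ as $\Delta\to\infty$. Theorems 2 and 3 are therefore tight within a factor $2+o(1)$ for all $p$ and $\beta$. Their leading constants become exact as $p\to1$ or $\beta\to0$.

### 5.2 Analysis for two-hop visibility

One more hop removes the dependence on the degree.

**Theorem 5.** *For $l_{deg}\ge2$, MapExp runs in expected polynomial time and reaches the goal with*

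$$\mathbb E|S|\le\Big(\ln\frac2\beta+4+\frac1\epsilon\Big)\gamma^*+\frac1{1-\epsilon}\Big\lceil|\mathrm{OPT}|\ln\frac2\beta\Big\rceil .$$

*Its single-expert version has $\mathbb E|S|\le5\gamma^*$. For every $\delta\in(0,1)$, that version has $|S|\le(4+2\ln\frac1\delta)\gamma^*$ with probability at least $1-\delta$.*

A one-hop policy that is given the complete map can also run MapExp. The logarithm in Theorem 2 is thus caused by the few unknown edges.

The remaining logarithm in Theorem 5 cannot be removed by further visibility of the network.

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\Delta$ and $\beta$ with $d=\min\{\Delta,m_\beta\}\ge\Delta_0$. No efficient policy that evaluates $f$ only on exposed nodes has coefficient $\Lambda(d)$, even if it knows the whole network.*

## 6 Conclusions and Future Work

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the logarithm in the one-hop guarantee of NetExp is necessary for polynomial-time policies, even for one expert. For fixed tolerance, the logarithm in its two-hop guarantee can be removed.

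We have not determined the one-hop leading constant for fixed $\beta$, which lies between $\max\{\frac12,1-\beta\}$ and $1$. Our results also give no superconstant lower bound against $\gamma_c$ for policies with unlimited computation. Finally, it would be interesting to know whether about $\Delta^2$ unknown edges are needed to force the full factor $\ln\Delta$.

## References

- N. Alon and N. Wormald. High degree graphs contain large-star factors. In *Fete of Combinatorics and Computer Science*, 2010. arXiv:0810.2053.
- F. Bloch, B. Dutta and M. Dziubiński. Strategic hiding and exploration in networks. arXiv:2510.16994, 2025.
- C. Borgs, M. Brautbar, J. Chayes, S. Khanna and B. Lucier. The power of local information in social networks. *WINE*, 2012.
- M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation* 206, 2008.
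- A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal* 14, 1947.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.
- S. Gal and E. J. Anderson. Search in a maze. *Probability in the Engineering and Informational Sciences* 4, 1990.
- S. Guha and S. Khuller. Approximation algorithms for connected dominating sets. *Algorithmica* 20, 1998.
- S. Khuller, M. Purohit and K. Sarpatwar. Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. *SODA*, 2014.
- S. Khuller and S. Yang. Revisiting connected dominating sets: an optimal local algorithm? *APPROX/RANDOM*, 2016.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
- J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
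- A. Singla, E. Horvitz, P. Kohli, R. White and A. Krause. Information gathering in networks via active exploration. *IJCAI*, 2015.
- L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
- N. Wormald. The asymptotic connectivity of labelled regular graphs. *Journal of Combinatorial Theory B* 31, 1981.

## Appendix A. Proof of Theorem 1

We first study one block. Put $b=h-1$, so that the block has $M=bL$ slots.

### A.1 Policies as opening rules

To *open* a slot is to learn its *answer*. The answer is $j$ if the slot equals $\pi(j)$, and $0$ if it carries no bridge. Copy 1 is *discovered* at the start, and copy $j$ is discovered when $\pi(j)$ is opened.

An *opening rule* repeatedly chooses an unopened slot of a discovered copy, as a deterministic function of the earlier answers. It stops when no such slot remains. Since the block is connected, it opens all $M$ slots.

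A one-hop policy with fixed random choices defines an opening rule. We open slots as they become exposed, breaking ties by name. After the policy stops, and on any history where it is undefined, we open the first available slot by name. Two checks are needed.

*Each newly exposed slot lies in a discovered copy.* Suppose $(j,v)$ is exposed and $j\ne1$. Some path from $v^o$ to $(j,v)$ has all nodes but the last in $S$, and this path crosses the bridge of copy $j$. So $\pi(j)\in S$. A node is exposed before it is selected, so $\pi(j)$ was opened at an earlier step.

*The policy's view is determined by the answers so far.* It sees only edges incident with exposed nodes. A bridge at an exposed slot is given by that slot's answer. If an entry $(j,r)$ with $j\ne1$ is exposed, then $\pi(j)\in S$, so its bridge is also known from an answer.

Let $Z_t$ be the number of unopened slots in discovered copies after $t$ openings, and let $Z^*=\max_tZ_t$.

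**Lemma 7.** *For every opening rule, the copies $2,\dots,L$ are discovered in uniformly random order, and $\mathbb EZ^*\le9h\sqrt L$.*

*Proof.* **The law of the answers.** Let $Y_t=1$ if the $t$-th answer is nonzero, and $Y_t=0$ otherwise. Then

$$Z_t=b+\sum_{i\le t}(bY_i-1).\tag{2}$$

Call a binary word of length $M$ *valid* if it has $L-1$ ones and the right side of (2) is positive for all $t<M$. Every arrangement produces a valid word, together with an ordering of the labels $2,\dots,L$.

This map is a bijection. The word and the ordering determine all answers, hence the slots chosen by the rule, hence the arrangement. Conversely, take any valid word and any ordering, and feed the resulting answers to the rule. Validity ensures that a slot is available at each of the $M$ steps. Each new copy is attached to a copy discovered earlier, so the result is an arrangement with those answers.

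The word is therefore uniform among valid words, and the ordering is uniform.

**Removing the validity condition.** The cycle lemma (Pitman 2006, Section 6.1) concerns $M$ integers, each at least $-1$, with sum $-b$. It states that exactly $b$ of their $M$ cyclic shifts have partial sums that first reach $-b$ at step $M$.

Let $Y'$ be uniform among *all* binary words of length $M$ with $L-1$ ones. The numbers $bY_i'-1$ sum to $-b$, so exactly $b$ shifts of $Y'$ are valid. Choose one of these shifts uniformly. Each valid word arises from exactly $M$ equally likely pairs of a word and a shift. The result thus has the law of $Y$.

Put $\mu=(L-1)/M$ and $D_t=\sum_{i\le t}(Y_i'-\mu)$, so that $D_0=D_M=0$. We have $bY_i'-1\le b(Y_i'-\mu)$. The sum of $Y_i'-\mu$ over a cyclic interval is a difference of two values of $D$. Hence (2) gives

$$Z^*\le b+2b\max_t|D_t| .\tag{3}$$

**Bounding the walk.** Given $Y_1',\dots,Y_t'$, the remaining positions contain $(M-t)\mu-D_t$ ones. The conditional mean of $D_{t+1}$ is therefore $D_t(M-t-1)/(M-t)$. So $D_t/(M-t)$ is a martingale for $t<M$.

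Let $T=\lfloor M/2\rfloor$. The sum $\sum_{i\le T}Y_i'$ is hypergeometric, so $\mathbb ED_T^2\le T\mu\le L/2$. Doob's $L^2$ inequality gives

$$\mathbb E\max_{t\le T}D_t^2\le M^2\cdot\frac{4\,\mathbb ED_T^2}{(M-T)^2}\le8L .$$

Reversing the word gives the same bound for $t\ge M-T$. Hence $\mathbb E\max_t|D_t|\le4\sqrt L$. By (3), $\mathbb EZ^*\le b(1+8\sqrt L)\le9h\sqrt L$. ∎

The proof also shows how to generate a block in polynomial time. Draw a word, a valid shift and an ordering, and decode them with any fixed rule.

### A.2 Reading a backbone off a run

We use the following observation, called *completion*. A nonempty connected set that leaves $u$ nodes of a connected graph undominated extends to a connected dominating set with at most $u$ more nodes. Indeed, while some node is undominated, one is at distance exactly 2, and we add the intermediate node.

**Lemma 8.** *Suppose that at some point of a run, $K$ copies have been discovered. From $S$ we can compute in polynomial time a connected dominating set of $H$ whose size $g$ satisfies*

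$$K(g-1)\le|S|+Z^* .$$

*Proof.* For each discovered copy $i$, let $A_i=\{r\}\cup\{v:(i,v)\in S\}$. A simple path from $v^o$ to a node of copy $i$ enters that copy at $(i,r)$. It cannot leave and return, because every bridge is a cut edge. Since $S$ is connected, $A_i$ is connected in $H$.

Suppose the slot $(i,v)$ is exposed. Then it lies in $S$, or it has a neighbor in $S$ within copy $i$, or the other end of its bridge lies in $S$. The last case forces $(i,v)\in S$. In every case $A_i$ dominates $v$.

The sets $A_i$ therefore leave at most $Z^*$ nodes undominated in total. Their completions have total size at most $|S|+K+Z^*$. We return the smallest one. ∎

### A.3 Completing the proof

The *rank* of a copy is its position in the order of discovery within its block, where copy 1 has rank 1. Since $h\le\Delta\gamma_c(H)$ and $\alpha\ge\frac12$, the choice of $L$ gives

$$\frac{9h}{\eta p\,\alpha\sqrt L}\le\eta\,\gamma_c(H).\tag{4}$$

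We also use $1/(1-2\eta)\le1+4\eta\le2$.

**Case (a).** Fix the policy's random choices and all blocks except block $j$. The links touch only entries, so the policy defines an opening rule for block $j$ as in Section A.1. Let $Z_j^*$ be the value of $Z^*$ in that block, and let $\kappa_j$ be the rank of its copy $L$. By Lemma 7, $\mathbb EZ_j^*\le9h\sqrt L$, and $\kappa_j$ is uniform on $\{2,\dots,L\}$ under this conditioning.

No slot of a later block is exposed before copy $L$ of block $j$ is discovered. So $\kappa_j$ depends only on the random choices and on blocks $1,\dots,j$. It follows that $\kappa_1,\dots,\kappa_J$ are independent.

Put $\kappa=\sum_j\kappa_j$ and $Z=\sum_jZ_j^*$. We claim that

$$\Pr[\kappa\le(1-2\eta)\alpha JL]\le(1-2\eta)p .\tag{5}$$

If $p\ge\frac12$, then $J=1$ and $\alpha=p$, and (5) follows from $\Pr[\kappa_1\le xL]\le x$. If $p<\frac12$, then $\alpha=\frac12$. The variables $\kappa_j/L$ lie in $[0,1]$ and have mean at least $\frac12$. Hoeffding's inequality bounds the probability by $e^{-2\eta^2J}\le p/2\le(1-2\eta)p$.

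By Markov's inequality, $\Pr[Z>9hJ\sqrt L/(\eta p)]\le\eta p$. So with probability at least $p-(1-2\eta)p-\eta p=\eta p$, the expert is selected and

$$|S|\le s,\qquad\kappa>(1-2\eta)\alpha JL,\qquad Z\le\frac{9hJ\sqrt L}{\eta p}.$$

When the expert is selected, the part of $S$ in each block $j$ is connected and contains that block's node $(1,r)$. At least $\kappa_j$ copies of block $j$ have been discovered. Apply Lemma 8 in every block, and let $g$ be the size of the smallest set obtained. Summing over the blocks gives $\kappa(g-1)\le|S|+Z$. On the event above, (4) yields

$$g-1\le\frac1{1-2\eta}\Big(\frac{s}{\alpha JL}+\eta\,\gamma_c(H)\Big),\tag{6}$$

which implies the stated bound. If the policy stops without the expert, we return $V(H)$.

**Case (b).** Let $\kappa$ be the largest rank of a copy that contains an expert. The maximum of a uniform $m$-subset of $\{1,\dots,L-1\}$ has mean $mL/(m+1)$. So Lemma 7 gives $\mathbb E\kappa=1+\alpha L$. Applying Lemma 8 at the end of the run gives

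$$\mathbb E[\kappa(g-1)]\le U,\qquad\text{where } U=s+9h\sqrt L .$$

Let $\theta=U/((1-2\eta)\alpha L)$, and suppose that $\Pr[g-1\le\theta]<\eta\alpha$. Since $\kappa\le L$ and $g\ge1$,

$$\mathbb E[\kappa(g-1)]\ge\theta\,(\mathbb E\kappa-\eta\alpha L)\ge\theta(1-\eta)\alpha L>U ,$$

a contradiction. So $g-1\le\theta$ with probability at least $\eta\alpha\ge\eta/2$. By (4), this again implies (6). ∎

## Appendix B. Proof of Theorem 2

Suppose that a policy as in (a) or (b) exists. Set $\eta=1/\ln\Delta\le1/4$ and use the corresponding case of Theorem 1. In case (b) take $m=m_\beta$. Then all experts must be selected, and

$$\alpha=1-\frac1{\lceil1/\beta\rceil}\ge\max\{\tfrac12,1-\beta\}.$$

In both cases $J$ and $L$ are constants, and the number of bridges is less than $JL=O(\Delta^2\ln^6\Delta)$.

Given a connected graph $H$ of maximum degree at most $\Delta-2$, generate $G(H,L,J)$ and simulate the policy. By (1), the hypothesis of Theorem 1 holds with

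$$s=\alpha\Lambda(\Delta)\,JL\,(\gamma_c(H)+2)+c ,$$

where $c=0$ in case (a) and $c=\phi(m)$ in case (b). The simulation does not need to know $s$.

Since $\eta\Lambda(\Delta)\le1$, with constant probability we obtain a connected dominating set of size at most

$$(\Lambda(\Delta)+4.5)\,\gamma_c(H)+O(1).$$

The $O(1)$ term does not depend on $H$. As $\gamma_c(H)\ge h/\Delta$, this size is at most $(\Lambda(\Delta)+5)\gamma_c(H)$ once $h$ exceeds a constant. Smaller graphs are solved exactly. Repeating the simulation and keeping the best set makes the failure probability exponentially small.

Finally,

$$\Lambda(\Delta)+5<\ln(\Delta-2)-C_0\ln\ln(\Delta-2).$$

Fact A now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix C. Proof of Theorem 3

By Fact B and the remark after it, there is a connected $(\Delta-2)$-regular graph $H$ with $\gamma_c(H)\ge(1-o(1))\,h\ln\Delta/\Delta$ as $\Delta\to\infty$. Take $\eta=1/\ln\Delta$ and the parameters of Theorem 1(a). Giving every node weight $1/(\Delta-1)$ shows that $\gamma^*(G(H,L,J))\le JLh/(\Delta-1)$.

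Suppose a policy met the stated bound with probability at least $p$ on every such network. Then Theorem 1(a) would apply with

$$s=(1-\delta)\,\alpha\,\frac{JLh}{\Delta-1}\ln\Delta .$$

The set that it produces has size at least $\gamma_c(H)$, so

$$(1-2\eta)\,\gamma_c(H)\le(1+4\eta)(1-\delta)\frac{h\ln\Delta}{\Delta-1}+1 .$$

Since $h\ge\Delta-1$, the quantity $h\ln\Delta/\Delta$ tends to infinity. Dividing by it gives $1-o(1)\le1-\delta+o(1)$, which is false for large $\Delta$. ∎

## Appendix D. Proof of Proposition 4

Let $q=(1+\ln\Delta)^{-1/2}$. While $N[S]\ne V$, perform the following round. Add an exposed node with the largest number $k$ of unexposed neighbors, and charge $1/k$ to each of those neighbors. With probability $q$, also add one of them, chosen uniformly.

The number $T$ of rounds equals the total charge. Fix a node $z$. Call a charge on $N[z]$ *late* if $z$ was exposed at the start of its round, and *early* otherwise.

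**Late charges.** If $z$ is exposed and has $u$ unexposed neighbors, then $k\ge u$. The late charges on $N[z]$ therefore sum to at most $1+\frac12+\dots+\frac1\Delta\le1+\ln\Delta$.

**Early charges.** Suppose a round places early charge $x$ on $N[z]$. With conditional probability $qx$, it adds a random node that lies in $N[z]$, and $z$ is then exposed. This happens in at most one such round. So the total early charge $X_z$ satisfies $q\,\mathbb EX_z\le1$.

Let $y$ be an optimal fractional dominating set. Each charge is counted with total weight at least 1 when the sets $N[z]$ are weighted by $y_z$. Hence

$$T\le(1+\ln\Delta)\gamma^*+\sum_zy_zX_z .$$

The number $P$ of random nodes has mean $q\,\mathbb ET$. Thus $R=P+\sum_zy_zX_z$ has mean at most $(q(1+\ln\Delta)+1+1/q)\gamma^*$, as required.

All nodes are now exposed. Each greedy step multiplies $Q-f(S)$ by at most $1-1/|\mathrm{OPT}|$ (Nemhauser, Wolsey and Fisher 1978). So $\lceil|\mathrm{OPT}|\ln(1/\beta)\rceil$ steps reach the goal. ∎

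## Appendix E. Proof of Theorem 5

**Mapping.** We use a standard packing argument. The node $v^o$ and the far ends of the paths in Step 1 are pairwise at distance at least 3. Their closed neighborhoods are disjoint and each has $y$-weight at least 1, so there are at most $\gamma^*$ of them. Thus $|S|\le3\gamma^*-2$ after Step 1.

**Sampling.** Let $v_1,v_2,\dots$ be the independent draws, extended to an infinite sequence. Put $B_j=N[\{v_1,\dots,v_j\}]$ and $\lambda=1-1/\gamma^*$. Every node $u$ satisfies

$$\Pr[u\notin B_j]\le\lambda^j .\tag{7}$$

The draw $v_{j+1}$ needs an intermediate node only if it lies outside $B_j$. The expected number of intermediate nodes over the whole run is therefore at most $\sum_{j\ge0}\lambda^j=\gamma^*$.

**One expert.** By (7), the expert is exposed after at most $\gamma^*$ draws in expectation. Hence

$$\mathbb E|S|\le(3\gamma^*-2)+2\gamma^*+1\le5\gamma^* .$$

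With probability at least $1-\delta$, it is exposed within $\lceil\gamma^*\ln\frac1\delta\rceil$ draws. Each draw adds at most two nodes, which gives the tail bound.

**Exposing enough utility.** The function $\bar f=\min\{f,Q\}$ is monotone and submodular. Order OPT arbitrarily, and let $w_u\ge0$ be the marginal contribution of $u$ to $\bar f$ in this order. These contributions sum to at most $Q$. For $O_j=\mathrm{OPT}\cap B_j$, submodularity gives

$$Q-\bar f(O_j)\le\sum_{u\in\mathrm{OPT}\setminus B_j}w_u .$$

By (7), the right side has mean at most $\lambda^jQ$.

Let $\tau$ be the first $j$ with $f(O_j)\ge(1-\beta/2)Q$. Markov's inequality gives $\Pr[\tau>j]\le(2/\beta)\lambda^j$. With $j_0=\lceil\gamma^*\ln(2/\beta)\rceil$, we obtain

$$\mathbb E\max\{\tau-j_0,0\}=\sum_{j\ge j_0}\Pr[\tau>j]\le\gamma^* .$$

The coins of Step 4 are independent of the draws. So Step 4 spends at most $\gamma^*/\epsilon$ iterations in expectation until draw $\tau$ has been made.

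**Collecting the utility.** From then on, all of $O_\tau$ is exposed. Each greedy step multiplies the gap $(1-\beta/2)Q-f(S)$ by at most $1-1/|\mathrm{OPT}|$, and sampling never increases it. After $\lceil|\mathrm{OPT}|\ln(2/\beta)\rceil$ greedy steps the gap is at most $\beta Q/2$, and the goal is reached. Each greedy step takes $1/(1-\epsilon)$ iterations in expectation.

Apart from intermediate nodes, each draw in Step 3 and each iteration of Step 4 adds at most one node. Therefore

$$\mathbb E|S|\le(3\gamma^*-2)+\gamma^*+j_0+\frac{\gamma^*}{\epsilon}+\frac{\lceil|\mathrm{OPT}|\ln(2/\beta)\rceil}{1-\epsilon},$$

which gives the stated bound. The same count bounds the expected number of iterations. Each iteration takes polynomial time, as does the linear program in Step 2. ∎

## Appendix F. Proof of Theorem 6

Suppose that such a policy exists, and put $m=m_\beta$. Let $H$ be a connected graph with $h\ge m$ nodes and maximum degree at most $d$. Choose $m$ distinct experts uniformly at random, and run the policy on $H$ from a fixed node. It must select all of them.

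Fix the policy's random choices. List the nodes in order of exposure, breaking ties by name, and append the nodes that are never exposed, also by name. Each entry of the list is determined by which earlier entries are experts. So the positions of the experts determine the expert set, and these positions form a uniform $m$-subset of $\{1,\dots,h\}$.

Every node that is unexposed at the end comes after the last expert. The expected number of such nodes is therefore at most

$$\frac{h-m}{m+1}\le\frac{h}{d+1}\le\gamma_c(H).$$

Completion (Section A.2) gives a connected dominating set of expected size at most $(\Lambda(d)+1)\gamma_c(H)+\phi(m)$. Once $h$ exceeds a constant, this is at most $(\Lambda(d)+2)\gamma_c(H)$. Smaller graphs are solved exactly.

By Markov's inequality, the size is at most $(\Lambda(d)+3)\gamma_c(H)$ with probability at least $1/(\Lambda(d)+3)$. Repetition gives a randomized polynomial-time approximation with ratio $\Lambda(d)+3<\ln d-C_0\ln\ln d$. Fact A then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
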